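\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Na}{N_{\rm a}}

\begin{document}

\title{Necessary and Sufficient Conditions for Ultimate Boundedness of Switched Systems with Multiple Equilibria Under Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study switching among finitely many continuous maps, or locally Lipschitz vector fields, with possibly distinct equilibria and bounded disturbances. Veer and Poulakakis proved ultimate boundedness under slow switching when the subsystems have Input-to-State Stability (ISS) Lyapunov functions whose ratios are bounded at infinity. We show that decay and ratio inequalities are needed only on a band of levels, whose width is set by the chatter bound, and that the functions may change from one band to another. For every fixed average dwell time and chatter bound, the system is input-to-state practically stable if and only if, for each disturbance level, every sufficiently distant state--mode pair lies on the inner edge of such a band. The inequalities involve neither a timer nor the flows. When the condition holds, polynomial bands approximate the smallest uniform ultimate bound to any accuracy, and the distance to the zero-input limit set obeys an ISS-type estimate at all times. Under the original hypotheses we also lower the explicit bound. The theorems cover two examples for which no Lyapunov functions satisfy those hypotheses.
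\end{abstract}

\section{Introduction}

Many control systems consist of several controllers and a rule that selects the one in use, so that the closed loop is a switched system. The controllers often regulate different operating points, as with the gaits of a legged robot \cite{VP19} or the load levels of a power network \cite{Abd25,She26}. Persistent switching then rules out convergence to a point. The questions that remain are whether the state is eventually bounded, and by which set.

For subsystems with a common equilibrium, the standard tool is a family of Lyapunov functions that decay along the flows and grow by a bounded factor at a switch. Such a family gives stability under a large enough average dwell time \cite{HM}, as well as ISS \cite{VCL}; nonlinear rates are treated in \cite{LTL}. Without disturbances, Della Rossa and Tanwani \cite{DT} proved that these inequalities are equivalent to a stability property that does not depend on the chatter bound. They also gave a linear example whose stability does depend on it. The characterizations that we know for a fixed chatter bound use either the flow maps \cite{Wirth} or an additional timer state \cite{CTG}.

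For distinct equilibria, dwell-time conditions for boundedness were given in \cite{AB,DC}, and unstable subsystems were admitted in \cite{YJT}. Veer and Poulakakis \cite{VP} treated disturbances: if the subsystems have ISS-Lyapunov functions with bounded ratios at infinity, then sufficiently slow switching gives an explicit ultimate bound. A local trapping version appears in \cite{VP19}. Limit sets under slow switching are studied in \cite{BT,Abd25,She26}, and affine systems under dwell time in \cite{DEJ}. For nonlinear subsystems, these results do not determine which dwell-time constraints a given system tolerates, or how far the certified set is from the smallest one.

This paper turns Theorems 1 and 2 of \cite{VP} into equivalences. Fix an average dwell time $\Na$ and a chatter bound $N_0$. We impose the decay and ratio inequalities only between two levels, and call the resulting family of functions a \emph{band}. The system is input-to-state practically stable exactly when, for each disturbance level, a band passes through every distant state--mode pair. No relation between different bands is required. In that case the sets certified by polynomial bands approximate the smallest uniform ultimate bound arbitrarily well. We also replace the two-stage estimate of \cite{VP} by a point-to-set estimate valid at all times, and we reduce its explicit constants. In general infinitely many bands are used, but one band and its dilations suffice if the subsystems are linear at infinity and their linear parts are exponentially stable under the given switching.

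Several ingredients come from earlier work. Our switching debt is the timer of \cite{CTG,GST} read backwards, and a band can be pictured as one level set of a timer-dependent function, solved for the timer. The robustness of limit sets that we use is an instance of a general principle for hybrid systems \cite{GST}. Building Lyapunov functions from chains goes back to Conley \cite{Conley}, and charging for the jumps of a chain to obtain Lipschitz functions follows Fathi and Pageault \cite{FP}. The least debt needed to reach a state resembles the progress measures of energy games \cite{Brim}. Polynomial approximation of minimal attractors, without switching, is studied in \cite{JP}. All the facts of this kind that we need are proved below.

Section~\ref{sec:main} states the theorems. Section~\ref{sec:sets} gives the constructions and explicit bounds, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:impl} discusses implementation and examples, and Section~\ref{sec:concl} concludes.

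\subsection*{Notation}
The time set $\T$ is $\mathbb{Z}_+$ or $\R_+$, and the state is written $x(t)$ in both cases. We use $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\|x\|_{\A}$ for the distance from $x$ to a set $\A$. Also, $[s]_+:=\max\{s,0\}$. Disturbances $d:\T\to\R^m$ are bounded, and piecewise continuous if $\T=\R_+$, with supremum norm $\|d\|_\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A family $W=\{W_p\}$ is also regarded as the function $(x,p)\mapsto W_p(x)$.

\section{Main Results}\label{sec:main}

Throughout, $\PP$ is a finite set, $N_0\ge1$ and $\Na>0$ are fixed real numbers, and $a:=1/\Na$.

\subsection{Switched Discrete Systems}

Consider
\begin{equation}\label{eq:disc}
x(t+1)=f_{\sigma(t)}(x(t),d(t)),\qquad t\in\mathbb Z_+,
\end{equation}
where each $f_p:\R^n\times\R^m\to\R^n$, $p\in\PP$, is continuous and has an equilibrium $x_p^*=f_p(x_p^*,0)$. No stability property of the subsystems is assumed. A time $t\ge1$ is a switching instant if $\sigma(t)\ne\sigma(t-1)$, and $N_\sigma(I)$ is the number of switching instants in $I$.

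\begin{definition}\label{def:adt}
The class $\Sw$ consists of the signals $\sigma:\T\to\PP$ such that\footnote{In \cite{VP} the constraint is stated on half-open intervals. This gives the same class in continuous time. In discrete time it gives our class with $N_0+a$ in place of $N_0$, so Theorem~\ref{thm:disc} covers both conventions.}
\begin{equation}\label{eq:adt}
N_\sigma([s,t])\le N_0+a(t-s)\qquad\text{for all }s\le t\text{ in }\T .
\end{equation}
\end{definition}

From now on, solutions correspond to signals in $\Sw$ unless stated otherwise. The class $\Sw$ is invariant under the shifts $\sigma\mapsto\sigma(\cdot+s)$.

\begin{definition}\label{def:band}
Let $\Delta\ge0$. A \emph{$\Delta$-band} for \eqref{eq:disc} is a family of continuous functions $W_p:\R^n\to\R$, tending to $\infty$ as $\|x\|\to\infty$, such that for all $p,q\in\PP$ and $\|d\|\le\Delta$,
\begin{align}
W_p(x)\le N_0-1\ &\Longrightarrow\ W_q(x)<[W_p(x)]_++1,\label{eq:jump}\\
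W_p(x)\le N_0\ &\Longrightarrow\ W_p(f_p(x,d))<[W_p(x)-a]_+ .\label{eq:step}
\end{align}
The band \emph{passes through} $(x,p)$ if $W_p(x)=0$. The \emph{core} $\C(\Delta)\subset\R^n\times\PP$ is the set of pairs through which no $\Delta$-band passes.
\end{definition}

These are the familiar inequalities on a logarithmic scale. Take $\lambda\in(0,1)$, $\ell>0$, $\Lambda=\lambda^{-\Na}$ and $V_p=\ell\Lambda^{W_p}$. Then \eqref{eq:jump} reads $V_q<\Lambda\max\{V_p,\ell\}$, and \eqref{eq:step} reads $V_p(f_p)<\max\{\lambda V_p,\ell\}$. Nothing is required where $V_p>\Lambda^{N_0}\ell$.

To a band we associate the compact set
\[
\M(W):=\bigcup_{p\in\PP}\{x: W_p(x)\le N_0\}.
\]
Let $\A(\Delta)$ be the closure of the set of all limits $\lim_j x^j(t_j)$, where $t_j\to\infty$ and the $x^j$ are solutions with $\|d^j\|_\infty\le\Delta$ and $\sup_j\|x^j(0)\|<\infty$. It contains the equilibria. It also lies in every closed set that attracts such solutions uniformly over bounded sets of initial states, so no uniform ultimate bound can be smaller.

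\begin{theorem}\label{thm:disc}
For the system \eqref{eq:disc}, the following are equivalent.
\begin{enumerate}
\item[(i)] The core $\C(\Delta)$ is bounded for every $\Delta\ge0$.
\item[(ii)] There are $\beta\in\mathcal{KL}$, $\alpha\in\mathcal K_\infty$ and $c\ge0$ such that every solution satisfies, for all $t\in\T$,
\begin{equation}\label{eq:isps}
\|x(t)\|\le\beta(\|x(0)\|,t)+\alpha(\|d\|_\infty)+c .
\end{equation}
\item[(iii)] The set $\A(0)$ is compact, and there are $\beta'\in\mathcal{KL}$ and $\alpha'\in\mathcal K_\infty$ such that every solution satisfies, for all $t\in\T$,
\begin{equation}\label{eq:set}
\|x(t)\|_{\A(0)}\le\beta'(\|x(0)-x^*_{\sigma(0)}\|,t)+\alpha'(\|d\|_\infty).
\end{equation}
\end{enumerate}
If they hold, then for every $\Delta\ge0$:
\begin{enumerate}
\item[(a)] A polynomial $\Delta$-band passes through every pair $(x,p)$ with $x\notin\A(\Delta)$.
\item[(b)] If a $\Delta$-band $W$ is negative on $\C(\Delta)$, then for every $R$ there is $T$ such that $x(t)\in\M(W)$ whenever $t\ge T$, $\|x(0)\|\le R$ and $\|d\|_\infty\le\Delta$.
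\item[(c)] For every $\varepsilon>0$ there is a polynomial $\Delta$-band $W$, negative on $\C(\Delta)$, with
\[
\A(\Delta)\subset\M(W)\subset\A(\Delta)+B_\varepsilon .
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Statement (ii) is input-to-state practical stability \cite{JTP}, and combines the transient and ultimate bounds of \cite{VP} in one inequality. The hypotheses of \cite{VP} imply (i), by Remark~\ref{rem:source}. Examples 2 and 3 show that the converse fails, however the Lyapunov functions are chosen.

It is pointed out in \cite{VP} that the transient estimate there holds only for a finite time and does not measure the distance to the limit set. The estimate \eqref{eq:set} has neither restriction, and it is ISS when $\A(0)$ is a single point. Its first term uses the distance to the active equilibrium because $\A(0)$ need not be forward invariant; compare \cite{DEJ}.

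A single band already gives a practical stability statement, without (i).

\begin{corollary}\label{cor:trap}
If $W$ is a $\Delta$-band, $W_{\sigma(0)}(x(0))\le0$ and $\|d\|_\infty\le\Delta$, then $x(t)\in\M(W)$ for all $t\in\T$.
\end{corollary}

\subsection{Switched Continuous Systems}

Now consider
\begin{equation}\label{eq:cont}
\dot x(t)=f_{\sigma(t)}(x(t),d(t)),\qquad t\in\R_+,
\end{equation}
where each $f_p$ is locally Lipschitz and $f_p(x_p^*,0)=0$. Signals are piecewise constant and right-continuous, their switching instants are their discontinuities, and $\Sw$ is given by Definition~\ref{def:adt}.

\begin{definition}\label{def:bandc}
A \emph{$\Delta$-band} for \eqref{eq:cont} is a family of $C^1$ functions $W_p$, tending to $\infty$ as $\|x\|\to\infty$, that satisfy \eqref{eq:jump} and, for all $p\in\PP$ and $\|d\|\le\Delta$,
\begin{equation}\label{eq:flow}
0\le W_p(x)\le N_0\ \Longrightarrow\ \nabla W_p(x)\cdot f_p(x,d)<-a .
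\end{equation}
\end{definition}

The sets $\C(\Delta)$, $\M(W)$ and $\A(\Delta)$ are defined as before.

\begin{theorem}\label{thm:cont}
For the system \eqref{eq:cont}, with bands as in Definition~\ref{def:bandc}, statements (i), (ii) and (iii) of Theorem~\ref{thm:disc} are equivalent, and they imply (a), (b) and (c). Here (ii) and (iii) include existence of all solutions on $\R_+$.
\end{theorem}

Corollary~\ref{cor:trap} holds for \eqref{eq:cont} as well.

\section{Set Constructions and Explicit Bounds}\label{sec:sets}

\subsection{Set Constructions}

Let $\sigma^-(t)$ be the mode active just before $t$, with $\sigma^-(0):=\sigma(0)$, and put $\xi(t):=(x(t),\sigma^-(t))$. Let $\iota(t)$ equal $1$ at switching instants and $0$ otherwise. The \emph{debt} accumulated from time $s$ is
\[
v(t,s):=\sup_{s'\in[s,t]\cap\T}\big\{N_\sigma([s',t))-a(t-s')\big\}.
\]
Then $v(s,s)=0$, and \eqref{eq:adt} gives
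\begin{equation}\label{eq:cap}
0\le v(t,s)\le N_0-\iota(t).
\end{equation}
If $t<t'$ and there is no switching instant in $(t,t')$, then
\begin{equation}\label{eq:rec}
v(t',s)=[v(t,s)+\iota(t)-a(t'-t)]_+ .
\end{equation}

For the converse we perturb both the dynamics and the debt. Fix $\Delta\ge0$ and $\eta\in(0,1/2]$, and allow three moves on triples $(x,p,u)$:
\begin{itemize}
\item \emph{Flow:} $x$ follows subsystem $p$ for a time $\tau\in\T$ under a disturbance with $\|d\|_\infty\le\Delta+\eta$, and $u$ becomes $\max\{u-(a+\eta)\tau,-\eta\}$.
\item \emph{Switch:} $p$ is replaced by any $q$, and $u$ becomes $u+1-\eta$.
\item \emph{Displacement:} $x$ is replaced by any $x'$, and $u$ becomes $u+\|x'-x\|/\eta$.
\end{itemize}
An \emph{$\eta$-chain} is a finite, possibly empty, sequence of moves along which $u\in[-\eta,N_0+\eta]$. Its duration is its total flow time, and it is \emph{fresh} if it starts with $u=0$.

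Each move is monotone in $u$, so a chain remains a chain if its initial $u$ is lowered within this interval. By \eqref{eq:cap} and \eqref{eq:rec}, a solution with $\|d\|_\infty\le\Delta+\eta$ on a finite interval is an $\eta$-chain for any initial $u\in[-\eta,\eta]$.

For a nonempty set $Z\subset\R^n\times\PP$, define the least debt
\begin{equation}\label{eq:U}
U_p(x):=\min\big\{N_0+\eta,\ \inf\{u:\text{a fresh $\eta$-chain from $Z$ ends at }(x,p,u)\}\big\}.
\end{equation}
Our polynomial bands will be approximations of $U$.

\subsection{Explicit Bounds}\label{sec:explicit}

The hypotheses of \cite{VP} are as follows. There are continuous functions $V_p$, of class $C^1$ in continuous time, bounded above and below by $\mathcal K_\infty$ functions of $\|x-x_p^*\|$, such that
\begin{equation}\label{eq:H}
V_p(f_p(x,d))\le\lambda V_p(x)+\hat\alpha
\quad\text{or}\quad
\nabla V_p\cdot f_p(x,d)\le-\lambda V_p+\hat\alpha
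\end{equation}
for $\|d\|\le\Delta$. Here $\hat\alpha$ is a $\mathcal K_\infty$ function of $\Delta$, and $\lambda\in(0,1)$ or $\lambda>0$, respectively. In addition,
\begin{equation}\label{eq:ratio}
\limsup_{\|x\|\to\infty}V_q(x)/V_p(x)<\infty\qquad\text{for all }p,q .
\end{equation}
For a level $\kappa>0$, let $\omega$ be the largest value of any $V_q$ on the sets $\{V_p\le\kappa\}$. Let $\mu\ge1$ be the supremum, over $p$ and $q$, of $V_q/V_p$ outside the interior of $\{V_p\le\kappa\}$. Thus $V_q\le\max\{\omega,\mu V_p\}$.

In discrete time, \cite{VP} assumes $\Na\ge\ln\mu/\ln(\delta/\lambda)$ with $\delta\in(\lambda,1)$. In continuous time it assumes $\Na\ge\ln\mu/(\lambda-\delta)$ with $\delta\in(0,\lambda)$. The respective ultimate levels are
\begin{equation}\label{eq:old}
\mu^{N_0}\Big(\omega+\frac{\hat\alpha}{1-\delta}\Big)
\qquad\text{and}\qquad
\mu^{N_0+1}\Big(\omega+\frac{\hat\alpha}{\delta}\Big).
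\end{equation}

\begin{rem}\label{rem:source}
These hypotheses imply (i). The dwell-time condition lets us choose $\nu>\mu$ with $\lambda\nu^a<1$, respectively $a\ln\nu<\lambda$. Put $W_p=\log_\nu((1+V_p)/\ell)$. For $\ell\ge1+\omega$ we have $1+V_q\le\mu\max\{\ell,1+V_p\}$, which gives \eqref{eq:jump}. By \eqref{eq:H}, condition \eqref{eq:step} holds once $\ell(1-\lambda\nu^a)>1+\hat\alpha$, and \eqref{eq:flow} holds once $\ell(\lambda-a\ln\nu)>\lambda+\hat\alpha$. Hence a band passes through every $(x,p)$ with $V_p(x)$ large.
\end{rem}

Comparing the Lyapunov functions with the debt also improves the constants. Below, $g^j$ is the $j$-th iterate of $g$.

\begin{prop}\label{prop:explicit}
Let $y>0$ and $\vartheta\in(0,1)$. Let $g:\R_+\to\R_+$ be nondecreasing, with $g(s)\ge s$ and $g(s)/s$ nonincreasing. Suppose that functions $Y_p\ge0$ satisfy $Y_q\le g(Y_p)$ for all $p,q$, and that
\[
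Y_p(x(t+\tau))\le\max\{\vartheta^\tau Y_p(x(t)),y\}
\]
along subsystem $p$ whenever $\|d\|_\infty\le\Delta$. Put $\nu=g(y)/y$ and assume $\rho:=\vartheta\nu^a<1$. Then every solution with $\|d\|_\infty\le\Delta$ satisfies
\begin{equation}\label{eq:explicit}
Y_{\sigma(t)}(x(t))\le\max\Big\{1,\frac{\rho^tY_{\sigma(0)}(x(0))}{y}\Big\}\;g^{\lfloor N_0\rfloor}\big(\nu^{N_0-\lfloor N_0\rfloor}y\big).
\end{equation}
\end{prop}

Under the hypotheses of \cite{VP}, take $Y_p=V_p$, $g(s)=\max\{\omega,\mu s\}$ and $y\ge\omega/\mu$, so that $\nu=\mu$. In discrete time take $y>\hat\alpha/(1-\delta)$ and $\vartheta=\lambda/(1-\hat\alpha/y)$. Then $\lambda V_p+\hat\alpha$ is a convex combination of $\vartheta V_p$ and $y$, and $\rho\le\vartheta\delta/\lambda<1$. In continuous time take $y>\hat\alpha/\delta$ and $\vartheta=e^{\hat\alpha/y-\lambda}$, so that $\rho\le e^{\hat\alpha/y-\delta}<1$. Letting $y$ decrease to its infimum, we bound $\limsup_{t\to\infty}V_{\sigma(t)}(x(t))$ by
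\begin{equation}\label{eq:new}
\mu^{N_0}\max\Big\{\frac\omega\mu,\frac{\hat\alpha}{1-\delta}\Big\}
\qquad\text{and}\qquad
\mu^{N_0}\max\Big\{\frac\omega\mu,\frac{\hat\alpha}{\delta}\Big\},
\end{equation}
respectively, with switches counted as in Definition~\ref{def:adt}. These levels never exceed those in \eqref{eq:old}. In continuous time, the two terms are smaller by the factors $\mu^2$ and $\mu$. A nonlinear $g$ can give more, as Example 1 shows.

\section{Proofs}\label{sec:proofs}

The two time domains are treated together. We use the following standard fact twice. Suppose that $h:\R_+^2\to\R_+$ is nondecreasing in its first argument and nonincreasing in its second, that $h(s,0)\to0$ as $s\to0$, and that $h(s,t)\to0$ as $t\to\infty$. Then $h$ is majorized by the $\mathcal{KL}$ function
\begin{equation}\label{eq:KL}
(s,t)\mapsto se^{-t}+\int_1^2\!\!\int_0^1h(\theta s,[t-\tau]_+)\,d\tau\,d\theta .
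\end{equation}

\subsection{Sufficiency}

The first lemma describes the effect of one band. The second lets us use unrelated bands together: every signal has many times between which almost no debt accumulates. Both are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:band}
For every $\Delta$-band $W$ there is $\gamma>0$ with the following property. If $\|d\|_\infty\le\Delta$ and $W(\xi(s))\le\gamma$, then the solution exists for all $t\ge s$ and
\begin{equation}\label{eq:key}
W(\xi(t))\le v(t,s)+\max\{W(\xi(s))-\gamma(t-s),\,-\gamma\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:times}
For every integer $L\ge1$ and every $\varepsilon>0$ there is $T$ such that each $\sigma\in\Sw$ admits times $s_0<\dots<s_L$ in $[0,T]\cap\T$, at least $2$ apart, with $v(s_j,s_i)<\varepsilon$ for all $i<j$.
\end{lemma}

Corollary~\ref{cor:trap} follows from \eqref{eq:key} and \eqref{eq:cap}.

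\begin{proof}[Proof that (i) implies (ii) and (b)]
Fix $\Delta$ and consider disturbances with $\|d\|_\infty\le\Delta$. Choose $R_0=R_0(\Delta)$ such that $\|x\|<R_0$ on $\C(\Delta)$. Every compact set of pairs that misses the core is covered by finitely many open sets
\[
Q_i=\{(x,p):|W^i_p(x)|<\gamma_i/2\},
\]
where $W^i$ is a $\Delta$-band and $\gamma_i$ is its constant from Lemma~\ref{lem:band}.

\emph{Step 1: Uniform boundedness.} Let $R\ge R_0$. In discrete time, enlarge $R$ so that $f_p(B_{R_0}\times B_\Delta)\subset B_R$ for all $p$. Cover $\{R_0\le\|x\|\le R\}\times\PP$ as above. A solution from $B_R$ either stays in $B_{R_0}$, or has $\xi(s)$ in some $Q_i$ at the first time $s$ with $\|x(s)\|\ge R_0$. In the second case Lemma~\ref{lem:band} gives $W^i(\xi(t))\le N_0+\gamma_i$ for all $t\ge s$. Thus all solutions from $B_R$ exist on $\T$, and the supremum $\bar R(R,\Delta)$ of their norms is finite.

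\emph{Step 2: Uniform recurrence.} Let $O$ be an open set containing $\C(\Delta)$. We claim that, for every $R$, there is $T$ such that each solution from $B_R$ has $\xi(s)\in O$ for some $s\le T$.

Cover the compact set $(B_{\bar R(R,\Delta)}\times\PP)\setminus O$ by $Q_1,\dots,Q_L$, and apply Lemma~\ref{lem:times} with $\varepsilon=\min_i\gamma_i/2$. If none of $\xi(s_0),\dots,\xi(s_L)$ lies in $O$, then two of them, at times $s<t$, lie in the same $Q_i$. Since $t-s\ge2$, the maximum in \eqref{eq:key} equals $-\gamma_i$. Therefore
\[
-\gamma_i/2<W^i(\xi(t))\le v(t,s)-\gamma_i<-\gamma_i/2,
\]
a contradiction. This proves the claim.

\emph{Step 3: Conclusion.} For (b), take $O=\{W<0\}$. Once $\xi(s)\in O$, \eqref{eq:key} and \eqref{eq:cap} give $x(t)\in\M(W)$ for all $t\ge s$.

For (ii), put $\Gamma_j=\bar R(R_0(j)+j+1,j)$ for $j\in\mathbb Z_+$. Apply Step 2 with $\Delta=j$ and $O=\{\|x\|<R_0(j)\}\times\PP$. By shift invariance, solutions with $\|d\|_\infty\le j$ satisfy $\|x(t)\|\le\Gamma_j$ after a time that is uniform over bounded sets of initial states. If $\|x(0)\|\le j+1$, they do so at all times. Let $h(s,t)$ be the supremum of
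\[
\big[\|x(t')\|-\Gamma_{\lceil\|d\|_\infty\rceil}\big]_+
\]
over $t'\ge t$ and all solutions from $B_s$. Only the finitely many $j=\lceil\|d\|_\infty\rceil<s-1$ contribute. So $h$ is finite, vanishes for $s\le1$, and vanishes for large $t$ when $s$ is fixed. Now \eqref{eq:KL} gives $\beta$. The locally bounded function $\Delta\mapsto\Gamma_{\lceil\Delta\rceil}$ is majorized by $\alpha+c$ for some $\alpha\in\mathcal K_\infty$ and $c\ge0$.
\end{proof}

\subsection{Necessity}

Assume (ii). Then $\A(\Delta)\subset B_{\alpha(\Delta)+c}$, so $\A(\Delta)$ is compact. It attracts the solutions with $\|d\|_\infty\le\Delta$ uniformly over bounded sets of initial states. Otherwise a bounded sequence $x^j(t_j)$, $t_j\to\infty$, would have a limit point outside it. The next two lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:robust}
Assume (ii), and let $\Delta\ge0$ and $R,\varepsilon>0$. There are $\eta\in(0,1/2]$, $R'>0$ and a positive integer $T$ such that every $\eta$-chain starting in $B_R$ ends in $B_{R'}$, and ends within $\varepsilon$ of $\A(\Delta)$ if its duration is at least $T$.
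\end{lemma}

\begin{lemma}\label{lem:poly}
In the setting of Lemma~\ref{lem:robust}, let $Z\subset B_R\times\PP$ be nonempty and define $U$ by \eqref{eq:U}. There is a family of polynomials $W$ such that $|W-U|\le\eta/8$ wherever $U\le0$, and such that for every $|b|\le\eta/4$:
\begin{enumerate}
\item $W-b$ is a $\Delta$-band;
\item every point of $\M(W-b)$ is the endpoint of a fresh $\eta$-chain from $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof that (ii) implies (i), (a) and (c)]
Fix $\Delta,R,\varepsilon$, and take $\eta$ and $T$ from Lemma~\ref{lem:robust}. For a pair $(x,p)$ with $x\in B_R$, let $Z=\{(x,p)\}$. The empty chain gives $U_p(x)\le0$, so there are two cases.

\emph{Case 1: $U_p(x)=0$.} Then $b=W_p(x)$ satisfies $|b|\le\eta/8$, and the polynomial band $W-b$ passes through $(x,p)$.

\emph{Case 2: $U_p(x)<0$.} Then a fresh chain returns to $(x,p)$ with $u<0$. Its duration is positive, because only flows lower $u$. By monotonicity it can be repeated any number of times. Hence there is a chain from $(x,p)$ to itself that has duration at least $T$ and ends with $u<0$.

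If $x\notin\A(\Delta)$, choose $R\ge\|x\|$ and $\varepsilon<\|x\|_{\A(\Delta)}$. Lemma~\ref{lem:robust} excludes Case 2, which proves (a). In particular $\C(\Delta)\subset\A(\Delta)\times\PP$, which proves (i).

For (c), choose $R$ with $\A(\Delta)\subset B_R$, and use the given $\varepsilon$. The core is nonempty, since \eqref{eq:step} and \eqref{eq:flow} prevent a band from passing through $(x_p^*,p)$. Apply Lemma~\ref{lem:poly} with $Z=\C(\Delta)$. On $Z$ we have $U\le0$, so the band $W'=W-\eta/4$ is negative there.

Each point of $\M(W')$ ends a fresh chain from some pair in $\C(\Delta)$. That pair falls under Case 2, so we can precede the chain by a loop of duration at least $T$. Lemma~\ref{lem:robust} then gives $\M(W')\subset\A(\Delta)+B_\varepsilon$. The inclusion $\A(\Delta)\subset\M(W')$ follows from (b), because $\M(W')$ is closed.
\end{proof}

\subsection{The Estimates}

\begin{proof}[Proof that (ii) and (iii) are equivalent]
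Let $C=\max_p\|x_p^*\|$. Statement (iii) implies (ii) because $\A(0)$ is bounded and $\beta'(s+C,t)\le\beta'(2s,t)+\beta'(2C,0)$.

Assume (ii), and write $s_0=\|x(0)-x^*_{\sigma(0)}\|$. For $j\in\mathbb Z_+$, apply Lemma~\ref{lem:robust} with $\Delta=0$, $R=C+\alpha(1)+c+1$ and $\varepsilon=2^{-j}$, obtaining $\eta_j$ and $T_j$. Choose $\zeta_j\in(0,\eta_j^2]$ strictly decreasing to zero. If $\|d\|_\infty\le\zeta_j$, then $\|x(t)\|_{\A(0)}\le2^{-j}$ in each of the following situations.
\begin{itemize}
\item \emph{The time $t$ exceeds a threshold that depends only on $j$ and a bound on $s_0$.} Indeed, \eqref{eq:isps} brings the solution into $B_R$, and from there it is an $\eta_j$-chain.
\item \emph{$s_0\le\zeta_j$, with $t$ arbitrary.} Start a fresh chain at $(x^*_{\sigma(0)},\sigma(0))$ and rest there for time $T_j$. Then displace to $x(0)$, which leaves $u\le\eta_j$, and follow the solution.
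\end{itemize}
For every disturbance we also have $\|x(t)\|_{\A(0)}\le\beta(s_0+C,t)+\alpha(\|d\|_\infty)+c+C$. Choose $\alpha'\in\mathcal K_\infty$ with
\[
\alpha'\ge2^{-j}\ \text{on }[\zeta_{j+1},\zeta_j],\qquad
\alpha'\ge\alpha+c+C+\beta(\zeta_0+C,0)\ \text{on }[\zeta_0,\infty).
\]
Let $h(s,t)$ be the supremum of $[\|x(t')\|_{\A(0)}-\alpha'(\|d\|_\infty)]_+$ over $t'\ge t$ and all solutions with $s_0\le s$. It is finite.

Fix $J$, and suppose either that $s\le\zeta_J$ or that $t$ is large enough in terms of $s$ and $J$. Then solutions with $\|d\|_\infty\le\zeta_J$ contribute at most $2^{-J}$, and all others contribute zero. So \eqref{eq:KL} applies and gives $\beta'$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:disc} and~\ref{thm:cont}.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Define $G(j+\theta)=g^j(\nu^\theta y)$ for $j\in\mathbb Z_+$ and $\theta\in[0,1]$. This is consistent at the integers because $\nu y=g(y)$. The function $G$ is nondecreasing, $G(0)=y$, and $G(u+1)=g(G(u))$. Since $g(ks)\le kg(s)$ for $k\ge1$, we also have $G(u')\le\nu^{u'-u}G(u)$ for $u'\ge u$.

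Let $E(t)\ge1$ be the maximum in \eqref{eq:explicit}. We show that $Y\le E\,G(u)$, where $Y$ is the function of the active mode and $u$ is the current debt from time $0$. This holds initially. At a switch it is preserved because $g(EG(u))\le EG(u+1)$. During a flow of length $\tau$ it is preserved because $y=G(0)$ and
\[
\vartheta^\tau E(t)G(u)\le\rho^\tau E(t)G([u-a\tau]_+)\le E(t+\tau)G([u-a\tau]_+).
\]
By \eqref{eq:cap} and \eqref{eq:rec}, the debt never exceeds $N_0$, and \eqref{eq:explicit} follows.
\end{proof}

\section{Implementation Aspects}\label{sec:impl}

\subsection{One Band for Systems That Are Linear at Infinity}

Statement (i) concerns an unbounded region. In the following case, which includes affine subsystems with additive disturbances, it can be verified with a single family of polynomials on a compact set.

\begin{prop}\label{prop:linear}
In either time domain, the switched linear system with matrices $A_p$ is uniformly exponentially stable over $\Sw$ if and only if it has a band $W$ with $W_p(0)<0$ for all $p$. The band can be chosen polynomial. If such a band exists and
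\[
\max_{\|d\|\le\Delta}\|f_p(x,d)-A_px\|=o(\|x\|)\quad\text{as }\|x\|\to\infty
\]
for all $p$ and $\Delta$, then its dilations $W(\cdot/\ell)$ verify (i) for the subsystems $f_p$.
\end{prop}

\begin{proof}
Exponential stability gives (ii) with $\A(0)=\{0\}$ and $\C(0)=\{0\}\times\PP$. Part (c) then provides a polynomial band.

Conversely, let $W$ be such a band. The rescaled maps $f_p(\ell z,d)/\ell$ converge to $A_pz$ as $\ell\to\infty$, uniformly for bounded $z$ and $\|d\|\le\Delta$. The band inequalities are strict and are imposed on compact sets. So $W(\cdot/\ell)$ is a $\Delta$-band for the $f_p$ for all large $\ell$.

For $x\ne0$, the intermediate value theorem gives $\ell$ with $W_p(x/\ell)=0$. This $\ell$ is large when $\|x\|$ is large, since the zero set of $W_p$ is bounded. Hence (i) holds.

In particular (ii) holds for the linear system itself. By scaling, its solutions are bounded by a multiple of $\|x(0)\|$, and there is $T$ with $\|x(T)\|\le\|x(0)\|/2$ for all solutions. Shift invariance gives exponential stability.
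\end{proof}

Thus, for linear systems too, stability under a prescribed pair $(N_0,\Na)$ has an exact description without timers or matrix exponentials. The functions $W_p$ are not required to be homogeneous.

\subsection{Examples}

\noindent\emph{Example 1 (a sharp explicit bound).} Identify the plane with $\mathbb C$, and let
\[
\dot z=(-1+\mathrm i\Omega)(z-z_p),\qquad z_p=(-1)^p,\quad p=1,2,
\]
with $N_0$ an integer. Proposition~\ref{prop:explicit} applies with $Y_p=|z-z_p|$, $g(s)=s+2$, $\vartheta=e^{-1}$ and any $y>2/(e^{\Na}-1)$. It gives
\begin{equation}\label{eq:ex1}
\limsup_{t\to\infty}|z(t)-z_{\sigma(t)}|\le2N_0+\frac{2}{e^{\Na}-1}.
\end{equation}

No smaller bound holds for all $\Omega$. Let $\Omega\Na$ be an odd multiple of $\pi$, start at an equilibrium, and switch every $\Na$ time units. Just before each switch, the state lies on the real axis on the far side of the active equilibrium. Its distance from that equilibrium follows $s\mapsto e^{-\Na}(s+2)$ and tends to $2/(e^{\Na}-1)$. Now follow one of these switches by $N_0-1$ more, spaced $\pi/\Omega$ apart. This is admissible, and as $\Omega\to\infty$ each of the $N_0$ switches adds $2$ to the distance. The pattern can be repeated after long pauses.

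For $V_p=|z-z_p|^2$, the radius given by \eqref{eq:old} is $\sqrt\kappa\,(1+2/\sqrt\kappa)^{N_0+2}$. This is at least $4.5(N_0+2)$ for every $\kappa$. With $N_0=1$ and $\Na=2$ it is at least $13.5$, whereas \eqref{eq:ex1} gives less than $2.32$.

\medskip
\noindent\emph{Example 2 (the chatter bound matters).} With $x=(y,z)$, consider the discrete subsystems
\[
f_1(x,d)=(z^2,\ d),\qquad f_2(x,d)=\big(0,\ (y+z+7)/8+d\big).
\]
Both are ISS, with equilibria $(0,0)$ and $(0,1)$.

Let $d=0$, and alternate one step of mode 1 with $k\ge2\Na$ steps of mode 2. This signal is admissible for $N_0=2$. One period takes $z>0$ to at least $z^2/8^k$, so solutions with $z(0)>8^k$ diverge. As this happens for every $\Na$, no functions $V_p$ satisfy the hypotheses of \cite{VP}.

Now let $N_0=1$ and $\Na=2$. For $\ell>1+\Delta$, put $\psi(u)=\ell(1+u)+6\ell^2[u-\tfrac12]_+$ for $u\ge-1$, and
\[
W_1=\max\Big\{\psi^{-1}(|z|),\ \psi^{-1}\big(\sqrt{|y|/2}\big)-\tfrac12\Big\},\qquad
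W_2=\frac{\max\{|y|,|z|\}}{3\ell^2}-1 .
\]
On the rectangle $\{W_1\le0\}=\{|z|\le\ell,\ |y|\le4.5\ell^2\}$ we have $W_2\le1/2$. On the square $\{W_2\le0\}$ we have $W_1<1$, since $\psi(1)>3\ell^2$ and $\psi(1/2)=1.5\ell$. This proves \eqref{eq:jump}.

Next, for $|d|\le\Delta$,
\[
W_1(f_1)=\max\{\psi^{-1}(|d|),\ \psi^{-1}(|z|/\sqrt2)-\tfrac12\}<[W_1-\tfrac12]_+ .
\]
Also, $W_2\le1$ implies $\|f_2\|\le1.5\ell^2+1+\Delta<3\ell^2$, that is, $W_2(f_2)<0$. This proves \eqref{eq:step}. As $\ell$ grows, the boundaries of the rectangle and of the square each sweep out the complement of a bounded set. So (i) holds, and Theorem~\ref{thm:disc} gives \eqref{eq:isps} and \eqref{eq:set}.

\medskip
\noindent\emph{Example 3 (boundedness for every $N_0$ and $\Na$).} The hypotheses of \cite{VP} can fail even when its conclusion holds for all dwell-time constraints. In polar coordinates with $\theta\in[-\pi,\pi]$, let
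\[
w(r,\theta)=[1-r^2|\theta|]_+\sin(r^3\theta),
\]
and let $F_p$, $p=1,2$, be the field $\dot\theta=r^{-2}$, $\dot r=-[(-1)^pw]_+$. With $\varphi=\min\{1,[r-2]_+\}$ and $x_p^*=((-1)^p,0)$, define the undisturbed subsystems
\[
f_p=\varphi F_p-(1-\varphi)(x-x_p^*).
\]
In both modes $\dot r\le0$ for $r\ge2$, with strict inequality for $2\le r<3$. No circle $r\ge3$ is invariant for a single mode, because $w$ takes both signs on it. By LaSalle's principle, each subsystem is globally asymptotically stable.

To keep $r\ge3$ constant, a signal must switch at each sign change of $w$. There are between $2r/\pi-1$ and $2r/\pi+1$ of these in the arc $|\theta|<r^{-2}$, which is crossed in two time units. Choose $R_0\ge3$ with $2R_0/\pi-1>N_0+2a$. Then no admissible solution keeps $r\ge R_0$ constant during two revolutions.

Initial states in a compact set, and admissible switching times on a finite interval, converge along subsequences. Hence, for each $R$, the radius drops by a uniform positive amount during every interval of length $4\pi R^2$ spent in $R_0\le r\le R$. So (ii) holds, and by Theorem~\ref{thm:cont} so does (i), for every $N_0$ and $\Na$.

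On the other hand, every circle $r\ge3$ is a periodic orbit under a signal with period $2\pi r^2$ and at most $2r/\pi+2$ switches per period. If \eqref{eq:H} and \eqref{eq:ratio} held, following this orbit would give $1\le\mu^{2r/\pi+2}e^{-2\pi\lambda r^2}$ for all large $r$, which is false.

\section{Conclusions}\label{sec:concl}

For finitely many subsystems and a fixed pair $(N_0,\Na)$, decay and ratio inequalities restricted to bands characterize input-to-state practical stability, in both discrete and continuous time. When this property holds, polynomial bands recover the smallest uniform ultimate bound to any accuracy. The converse is an existence result: we give no bound on the degree of the polynomials, and the band conditions are not convex in $W$. Degree bounds and efficient search procedures remain open.

\appendices
\section{}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
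The premises in \eqref{eq:jump}, \eqref{eq:step} and \eqref{eq:flow} define compact sets, and the conclusions are strict inequalities between continuous functions. Hence there is $\gamma>0$ such that, for all $|b|\le\gamma$ and $\|d\|\le\Delta$, the family $W-b$ satisfies \eqref{eq:jump} and, in the respective time domain,
\begin{align}
W_p(x)-b\le N_0\ &\Longrightarrow\ W_p(f_p(x,d))-b\le[W_p(x)-b-a]_+-\gamma,\label{eq:sl1}\\
-2\gamma\le W_p(x)\le N_0+2\gamma\ &\Longrightarrow\ \nabla W_p(x)\cdot f_p(x,d)\le-a-\gamma.\label{eq:sl2}
\end{align}
Let $b(t)$ be the maximum in \eqref{eq:key}. Then $|b(t)|\le\gamma$, and $b$ decreases at rate at most $\gamma$. The estimate holds at $t=s$.

Suppose that it holds at $t$, and put $p=\sigma(t)$ and $u=v(t,s)+\iota(t)\le N_0$. Then
\[
W_p(x(t))\le u+b(t).
\]
This is the induction hypothesis if $\iota(t)=0$. If $\iota(t)=1$, it follows from \eqref{eq:jump} for $W-b(t)$, because $v(t,s)\le N_0-1$.

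In discrete time, \eqref{eq:sl1} and \eqref{eq:rec} give
\[
W_p(x(t+1))\le[u-a]_++b(t)-\gamma\le v(t+1,s)+b(t+1).
\]

In continuous time, consider $\phi(t')=[u-a(t'-t)]_++b(t')$ up to the next switching instant. It takes values in $[-\gamma,N_0+\gamma]$ and decreases at rate at most $a+\gamma$. By \eqref{eq:sl2}, the difference $W_p(x(t'))-\phi(t')$ is nonincreasing while it lies in $[0,\gamma]$, so it cannot become positive. The solution therefore stays in a compact set and exists on this interval. By \eqref{eq:rec}, it satisfies \eqref{eq:key} there, including at the next switching instant. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:times}]
Write $v(t)=v(t,0)$. For $s'\le t$ we have $v(t)\ge v(s')+N_\sigma([s',t))-a(t-s')$. Hence
\begin{equation}\label{eq:restart}
v(t,s)\le v(t)-\inf_{s'\in[s,t]\cap\T}v(s').
\end{equation}
Put $J=\lfloor N_0/\varepsilon\rfloor+1$, $T=2(2L+1)^J$ and $I_0=[0,T)$. Suppose that $j<J$ and that $I_j$ is a half-open interval with integer endpoints and length $2(2L+1)^{J-j}$, on which $v\ge j\varepsilon$. Divide it into $2L+1$ equal parts. If $v\ge(j+1)\varepsilon$ throughout one part, call that part $I_{j+1}$ and continue.

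The process cannot produce $I_J$, since $v\le N_0<J\varepsilon$. So at some stage $j$, each part contains a time at which $v<(j+1)\varepsilon$. Choose such a time in each of the $L+1$ odd-numbered parts. These times are at least $2$ apart, and \eqref{eq:restart} bounds the debt between any two of them strictly by $(j+1)\varepsilon-j\varepsilon=\varepsilon$.
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
We may assume $\varepsilon\le1$ and $R\ge\alpha(\Delta)+c+1$. Choose a positive integer $T$ such that solutions from $B_R$ with $\|d\|_\infty\le\Delta$ are within $\varepsilon/2$ of $\A(\Delta)$ for all $t\ge T$. By (ii), they all stay in $B_{R_1}$, where $R_1=\beta(R,0)+\alpha(\Delta)+c$.

\emph{Claim.} If $\eta$ is small enough, every $\eta$-chain from $B_R$ of duration $\tau\le2T$ ends within $\varepsilon/2$ of the value at time $\tau$ of one of these solutions.

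Suppose that the claim fails for a sequence of $\eta_j$-chains with $\eta_j\to0$. Any stretch of an $\eta$-chain with $L$ switches, total displacement $D$ and duration $\theta$ satisfies
\begin{equation}\label{eq:budget}
(1-\eta)L+D/\eta\le N_0+2\eta+(a+\eta)\theta .
\end{equation}
So the total displacements $D_j$ tend to zero, and the numbers of switches are bounded. Along a subsequence, all the chains have the same sequence of modes, and their switching times converge to $t_1\le\dots\le t_L$. Passing to the limit in \eqref{eq:budget} gives $i'-i+1\le N_0+a(t_{i'}-t_i)$ for $i\le i'$. After coincident switches are merged, these times and modes define a signal $\sigma\in\Sw$.

Let $d^j$ be the disturbance of the $j$-th chain, extended by zero, and let $\tilde d^j$ be its pointwise projection onto $B_\Delta$. Then $\|d^j-\tilde d^j\|_\infty\le\eta_j$. Let $y^j$ be the solution for $\sigma$ and $\tilde d^j$ with the same initial state as the chain. Let $e_j(t)$ be the distance from $y^j(t)$ to the state of the chain after all its moves up to time $t$.

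In discrete time, the switching times equal the $t_i$ for large $j$. Uniform continuity of the $f_p$ on $B_{R_1+1}\times B_{\Delta+1}$, applied over at most $2T$ steps, gives $\max_te_j(t)\to0$.

In continuous time, the mode of the chain differs from $\sigma$ on a set of measure $m_j\to0$. Let $K$ bound the $f_p$ and their Lipschitz constants on $B_{R_1+1}\times B_{\Delta+1}$. As long as $e_j\le1$ on $[0,t)$,
\[
e_j(t)\le D_j+2Km_j+K\int_0^t(e_j(t')+\eta_j)\,dt' .
\]
By Gronwall's inequality, for large $j$ the error never reaches $1$, and it tends to zero uniformly. Both cases contradict the choice of the chains, so the claim holds.

A chain of duration less than $T$ now ends in $B_{R_1+1}$. A longer chain can be cut into pieces with durations in $[T,2T]$, since splitting a flow does not change $u$. If a piece starts in $B_R$, the claim shows that it ends within $\varepsilon$ of $\A(\Delta)$, and hence in $B_R$ again. Induction over the pieces proves the lemma with $R'=\max\{R,R_1+1\}$.
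\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We have $-\eta\le U\le N_0+\eta$, and Lemma~\ref{lem:robust} gives $U_p=N_0+\eta$ outside $B_{R'}$. Moreover,
\begin{equation}\label{eq:U1}
U_p(x')\le U_p(x)+\|x'-x\|/\eta,\qquad U_q(x)\le U_p(x)+1-\eta .
\end{equation}
Each inequality is trivial if its right side is at least $N_0+\eta$. Otherwise it follows by appending one move to a nearly optimal chain. In the same way, if $U_p(x)<N_0+\eta$ and subsystem $p$ takes $x$ to $x'$ in time $\tau$ with $\|d\|_\infty\le\Delta$, then
\begin{equation}\label{eq:U2}
U_p(x')\le\max\{U_p(x)-(a+\eta)\tau,\ -\eta\}.
\end{equation}

\emph{Smoothing.} By \eqref{eq:U1}, $U_p$ is Lipschitz with constant $1/\eta$. Let $\tilde U_p$ be its convolution with a smooth probability density supported in $B_\zeta$, where $\zeta\le\eta^2/16$. Then $|\tilde U_p-U_p|\le\eta/16$.

In continuous time, \eqref{eq:U2} gives $\nabla U_p\cdot f_p(\cdot,d)\le-a-\eta$ for $\|d\|\le\Delta$, at every point of differentiability in the open set $\{-\eta<U_p<N_0+\eta\}$. This set contains the $\zeta$-neighborhood of the compact set
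\[
E_p=\{-\eta/2\le U_p\le N_0+\eta/2\}\subset B_{R'} .
\]
Averaging the inequality, we obtain, for $x\in E_p$ and small enough $\zeta$,
\begin{equation}\label{eq:U3}
\nabla\tilde U_p(x)\cdot f_p(x,d)\le-a-\eta+\frac1\eta\max_{\|z\|\le\zeta}\|f_p(x,d)-f_p(x-z,d)\|\le-a-\frac\eta2 .
\end{equation}

\emph{Polynomial approximation.} Choose a polynomial $P_p$ close to $\tilde U_p$ in $C^1(B_{2R'})$, and put
\[
W_p(x)=P_p(x)+\big(\|x\|^2/(2R'^2)\big)^k .
\]
The added term is nonnegative. As $k\to\infty$, it tends to zero in $C^1(B_{R'})$. For large $k$ it exceeds $|P_p(x)|+N_0+1+\|x\|$ outside $B_{2R'}$, where its base is at least $2$. We can therefore arrange that:
\begin{itemize}
\item $|W_p-U_p|\le\eta/8$ on $B_{R'}$;
\item $W_p>N_0+\eta/2$ outside $B_{R'}$, and $W_p\to\infty$ as $\|x\|\to\infty$;
\item in continuous time, $\nabla W_p\cdot f_p<-a$ on $E_p\times B_\Delta$, by \eqref{eq:U3}.
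\end{itemize}
The first property gives the asserted bound where $U\le0$.

\emph{Verification.} Let $W'=W-b$ with $|b|\le\eta/4$, so that $|W'-U|\le3\eta/8$ on $B_{R'}\times\PP$. Suppose that $W'_p(x)\le N_0$. Then $x\in B_{R'}$ and $U_p(x)\le N_0+3\eta/8$. So a fresh chain from $Z$ ends at $x$, which proves 2).

By \eqref{eq:U1}, $W'_q(x)\le W'_p(x)+1-\eta/4$, which gives \eqref{eq:jump}. In discrete time, \eqref{eq:U2} shows that $x'=f_p(x,d)$ lies in $B_{R'}$ and that
\[
W'_p(x')\le\max\{W'_p(x)-a-\eta/4,\ -5\eta/8\}<[W'_p(x)-a]_+ ,
\]
which is \eqref{eq:step}. In continuous time, $0\le W'_p(x)\le N_0$ implies $x\in E_p$, which gives \eqref{eq:flow}. This proves 1).
\end{proof}

\end{document}
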